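# Optimal Transferability with Additive Noise: Solving the Adversarial Example Game for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversarial example built on one model often misleads others, and averaging the attack objective over additive noise is a common way to strengthen this effect. We seek the most transferable attack, the one that succeeds most often against the most resistant target. Here, we prove that with additive Gaussian noise this attack can be computed for every data distribution, given a denoiser and a source model that is accurate on clean inputs. For budget $\epsilon$, noise level $\sigma$ and accuracy $\alpha$, it makes $Cd$ calls per input in dimension $d$, where $C=\exp(\mathrm{poly}(\epsilon/\sigma,1/\alpha))$. It never queries the target, yet its worst-case success rate is within $\alpha$ of that of white-box attacks. The optimal defense needs only $C$ calls, in any dimension. With this access, a linear dependence on $d$ and an exponential dependence on $(\epsilon/\sigma)^2$ are both necessary for the attack. As a consequence, we solve the usual adversarial example game on any noisy data distribution, for all but a small fraction of noise levels.

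---

Let $(X,Y)\in\mathbb R^d\times\{1,\dots,k\}$ be a labelled input. A classifier $h$ may be randomized. We write $h_y(x)$ for the probability that it answers $y$ at $x$, and use the loss $\mathcal L(h(x),y)=1-h_y(x)$. An adversarial attack [1, 2] with Euclidean budget $\epsilon$ solves

$$\max_{\|\delta\|\le\epsilon}\mathcal L(h(x+\delta),y).\tag{1}$$

In a transfer attack, $\delta$ is computed from a source model $h$ but has to mislead an unknown target $g$. Solutions of (1) tend to overfit $h$, and a common remedy [3, 4] is to solve

$$\max_{\|\delta\|\le\epsilon}\mathbb E_n\,\mathcal L(h(x+\delta+n),y),\qquad n\sim\mathcal N(0,\sigma^2I).\tag{2}$$

Kim, Park and Lee [4] assume that shifting the input of a model preserves the distribution over models. They deduce that a weighted average over sampled noises estimates the mean target loss with no larger squared error than (1) does. This leaves open what transfer rate is possible, and how to reach it.

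Objective (2) alone does not reach it. Let $d=1$, let $X=\pm\epsilon/4$ with equal probability, and let both the label and $h$ be the sign. Then (2) sends $\pm\epsilon/4$ to $\mp3\epsilon/4$. The target that follows $h$ on $(-\epsilon/2,\epsilon/2)$ and reverses it elsewhere errs with probability at most $\Pr(|n|\ge\epsilon/4)$, both before and after the attack. Moving both points to $0$ makes every target err with probability $1/2$.

Now, we optimize transferability itself. An attack $T$ is a randomized map from $(x,y)$ to a perturbation of norm at most $\epsilon$. With $n$ drawn independently, define

$$R(T,g)=\mathbb E\,\mathcal L\big(g(X+T(X,Y)+n),Y\big),\qquad R_0(g)=\mathbb E\,\mathcal L(g(X+n),Y),$$

$$\bar R(g)=\mathbb E_{X,Y}\max_{\|\delta\|\le\epsilon}\mathbb E_n\,\mathcal L(g(X+\delta+n),Y).$$

The noise may be added by the attacker, by a sensor, or by the target as in randomized smoothing [5]. The quantity $\bar R(g)$ is the success rate of an attacker who knows $g$ and has unlimited computation. For $\lambda\in[0,1]$, we consider

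$$\sup_T\inf_g P(T,g),\qquad P(T,g):=\lambda R(T,g)+(1-\lambda)R_0(g),\tag{3}$$

where $g$ ranges over all Borel classifiers. Taking $\lambda=1$ asks for transfer to every model. Smaller values charge the target for its errors on unattacked inputs. No attack can guarantee more than

$$V:=\inf_g\bar P(g),\qquad \bar P(g):=\lambda\bar R(g)+(1-\lambda)R_0(g).\tag{4}$$

Games of this kind were proposed for transfer attacks by Bose et al. [6]. Minimax theorems and optimal transport formulas are known for them [7–9], but these do not give an efficient strategy on a new high-dimensional input. Equilibria can be found for a finite list of targets [10] or for locally linear models [11]. Under a smooth generative model, two similar classifiers share adversarial perturbations [12], but the perturbation there depends on both classifiers. Robust classifiers can be learned efficiently under Gaussian or log-concave marginals [13, 14]. The closest work is that of Feige, Mansour and Schapire [15, 16], who compute near-optimal robust predictions locally when each input has a bounded number of possible corruptions. We treat the whole Euclidean ball, with no condition on the shape of the data distribution.

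Our assumption concerns access to the data. An *oracle call* at $z$ returns a fresh sample of $(X,Y)$ conditioned on $X+n=z$. This amounts to denoising $z$, as a diffusion model is trained to do, and labelling the result with the source model. The same two components are used in denoised smoothing [17, 18].

The source model need not be robust. If it has error $\beta$ on clean data, replacing the true labels by its labels changes every risk above by at most $\beta$. The guarantees below then lose at most $2\beta$.

**Theorem 1.** *Let $\epsilon,\sigma>0$, $\lambda\in[0,1]$ and $\alpha\in(0,1/2]$. For a large absolute constant $c$, put*

$$r=\max\{1,\epsilon/\sigma\},\qquad C=C(r,\alpha)=\exp\!\big(c\,r^2\alpha^{-2}(r^2+\log(1/\alpha))\big).$$

*There are randomized oracle algorithms with the following guarantees for every $d$, every $k$ and every distribution of $(X,Y)$.*

*(a) An attack $T^*$ makes at most $Cd$ calls per input and satisfies $P(T^*,g)\ge V-\alpha$ for every classifier $g$.*

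*(b) A classifier $g^*$ makes at most $C$ calls per prediction and satisfies $\bar P(g^*)\le V+\alpha$.*

*(c) From $C$ calls and $C$ samples of $(X,Y)$, the value $V$ is estimated with mean absolute error at most $\alpha$.*

*For fixed $r$ and $\alpha$, the arithmetic cost is $O(d)$ per call.*

The attack keeps the form suggested by [4]: it is a weighted sum of gradients at noisy copies of $x$, projected onto the ball. The gradients are those of an ensemble built from the single source model. The proof first shows that an entropy-regularized version of (2) is stable and can be solved globally. It then builds the ensemble.

We rescale so that $\sigma=1$. Let $B=\{\|\delta\|\le\epsilon\}$, so that $\|\delta\|\le r$ on $B$, and let $\Pi$ denote projection onto the ball of radius $\epsilon$. Inner products and $L^p$ norms of functions refer to the standard Gaussian measure $\gamma$. For a probability measure $\pi$ on $B$, set

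$$e_\delta(n)=e^{\delta\cdot n-\|\delta\|^2/2},\qquad w_\pi=\int e_\delta\,d\pi(\delta),\qquad \mathrm{Ent}(\pi)=\int w_\pi\log w_\pi\,d\gamma .$$

Thus $w_\pi$ is the density of $\delta+n$ with respect to $\gamma$ when $\delta\sim\pi$. By convexity,

$$\|w_\pi\|_2^2\le e^{r^2},\qquad 0\le\mathrm{Ent}(\pi)\le r^2/2.\tag{5}$$

If $\pi$ and $\pi'$ have a coupling with $\mathbb E\|\delta-\delta'\|\le D$, then

$$\|w_\pi-w_{\pi'}\|_1\le D,\qquad |\mathrm{Ent}(\pi)-\mathrm{Ent}(\pi')|\le rD.\tag{6}$$

The first bound follows from Pinsker's inequality for two Gaussians. For the second, $\nabla\log w_\pi$ is an average of points of $B$, so $\log w_\pi$ is $r$-Lipschitz. Nonnegativity of relative entropy then gives $\mathrm{Ent}(\pi)-\mathrm{Ent}(\pi')\le\langle w_\pi-w_{\pi'},\log w_\pi\rangle\le rD$, and the same holds with $\pi,\pi'$ exchanged.

Fix $\eta\in(0,1]$. For a Borel function $f:\mathbb R^d\to[0,1]$, define

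$$H_f(\pi)=\langle f,w_\pi\rangle-\eta\,\mathrm{Ent}(\pi),\qquad \Psi(f)=\sup_\pi H_f(\pi).$$

We call $\pi$ *$\theta$-optimal* for $f$ if $H_f(\pi)\ge\Psi(f)-\theta$.

**Lemma 1.** *If $\pi$ is $\theta$-optimal for $f$, then for every $f'$,*

$$\Psi(f')\le\Psi(f)+\langle f'-f,w_\pi\rangle+\|f'-f\|_\infty^2/\eta+\theta .$$

*Proof.* Take any $\pi'$ and let $D=\|w_\pi-w_{\pi'}\|_1$. Applying Pinsker's inequality between each of the two densities and their midpoint gives

$$\Psi(f)\ge H_f\big(\tfrac{\pi+\pi'}2\big)\ge\tfrac12H_f(\pi)+\tfrac12H_f(\pi')+\eta D^2/8 .$$

Hence $H_f(\pi')\le\Psi(f)+\theta-\eta D^2/4$, and

$$H_{f'}(\pi')\le\Psi(f)+\theta+\langle f'-f,w_\pi\rangle+\|f'-f\|_\infty D-\eta D^2/4 .$$

Maximizing over $D$ proves the claim. ∎

Next, we solve the regularized problem. Although a perturbation has $d$ coordinates, the density that it induces can be evaluated without computing them. The idea of finding a relevant subspace from gradients, and handling it only through inner products, comes from work on active subspaces [19] and on testing linear juntas [20]. In the next lemma, "polynomial" means at most $(e^{r^2}/\theta)^{O(1)}$, and all implied constants are absolute.

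**Lemma 2.** *Let $\theta\in(0,1)$. Suppose that a query at $n$ returns an independent random bit with mean $f(n)$.*

*(i) With $d$ times polynomially many queries, one can sample from a law $\pi$ that is $\theta$-optimal for $f$.*

*(ii) For the same $\pi$, given $n$, one can compute $\hat w(n)$ with polynomially many queries, such that $\mathbb E|\hat w(n)-w_\pi(n)|\le\theta$ when $n\sim\gamma$.*

*Proof.* If $\epsilon\le\theta$, the choice $\delta=0$ works by (6). Assume $\epsilon>\theta$. Let $\kappa=\theta/(c_1r)$ for a large absolute constant $c_1$. Sample sizes are rounded up.

*Step 1: a few gradients suffice.* Let

$$F(\delta)=\mathbb Ef(\delta+n),\qquad p(\xi)=\nabla_\xi\,\mathbb E_nf\Big(\frac{\xi+n}{\sqrt2}\Big)=\mathbb E_n\Big[f\Big(\frac{\xi+n}{\sqrt2}\Big)n\Big].$$

Then $\|p(\xi)\|\le1$. For $\xi\sim\gamma$,

$$\nabla F(\delta)=\sqrt2\,\mathbb E\,p(\xi+\sqrt2\delta)=\sqrt2\,\mathbb E\big[e_{\sqrt2\delta}(\xi)p(\xi)\big].$$

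Put $\Sigma=\mathbb E\,p(\xi)p(\xi)^\top$. By the Cauchy–Schwarz inequality,

$$|u\cdot\nabla F(\delta)|\le\sqrt2\,e^{r^2}(u^\top\Sigma u)^{1/2}\qquad(\delta\in B,\ u\in\mathbb R^d).\tag{7}$$

Draw $M=(e^{r^2}/\kappa)^4$ independent noises $\xi_m$, and define

$$p_m=p(\xi_m),\qquad\hat\Sigma=\frac1M\sum_{m=1}^Mp_mp_m^\top,\qquad S=\hat\Sigma(\hat\Sigma+M^{-1/2}I)^{-1}.$$

These objects are not computed explicitly. The matrix $S$ is a symmetric contraction. For $\delta\in B$, the vector $u=\delta-S\delta$ satisfies $\|u\|\le r$ and $u^\top\hat\Sigma u\le r^2M^{-1/2}$. Also, $\mathbb E\|\Sigma-\hat\Sigma\|_F\le M^{-1/2}$. Integrating (7) along the segment from $S\delta$ to $\delta$ gives

$$\mathbb E\sup_{\delta\in B}|F(\delta)-F(S\delta)|\le2re^{r^2}M^{-1/4}\le2r\kappa .$$

Replacing $\delta$ by $S\delta$ does not increase $\mathrm{Ent}$. Indeed, the channel $z\mapsto Sz+(I-S^2)^{1/2}n'$, with independent $n'\sim\gamma$, preserves $\gamma$ and sends the law of $\delta+n$ to that of $S\delta+n$. The data-processing inequality applies.

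Moreover, $S\delta=\sum_ma_mp_m$ for some $a$ with $\|a\|_1\le r\sqrt M$. Let $\mathcal A$ be a $\kappa$-net of this $\ell_1$ ball in the $\ell_1$ norm, with $\log|\mathcal A|\le M\log(3r\sqrt M/\kappa)$. Put

$$\delta_a=\Pi\Big(\sum_{m=1}^Ma_mp_m\Big),\qquad a\in\mathcal A.$$

Each $S\delta$ lies within $\kappa$ of some $\delta_a$. Therefore, by (6),

$$\mathbb E\max_{\pi\text{ supported on }\{\delta_a\}}H_f(\pi)\ge\Psi(f)-4r\kappa .\tag{8}$$

*Step 2: inner products can be estimated in any dimension.* Condition on the $\xi_m$ and let $f_m(n)=f((\xi_m+n)/\sqrt2)$. Write $f_m^{(j)}$ for its Hermite component of degree $j$, so that $f_m^{(1)}(n)=p_m\cdot n$. For $\tau\in(0,1)$, Mehler's formula gives

$$\frac1\tau\,\mathbb E_{n'}\Big[f_m\big(\tau n+\sqrt{1-\tau^2}\,n'\big)-f_m(n')\Big]=p_m\cdot n+\sum_{j\ge2}\tau^{j-1}f_m^{(j)}(n).$$

The last sum has $L^2$ norm at most $\tau$. Averaging $\tau^{-4}$ pairs of queries thus gives an estimate $\ell_m(n)$ with $\mathbb E(\ell_m(n)-p_m\cdot n)^2\le2\tau^2$ for $n\sim\gamma$.

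The Gram matrix of the $p_m$ has entries $\Gamma_{ml}=\mathbb E[f_l(n)\,p_m\cdot n]$. Using $\ell_m$ and $\tau^{-2}$ independent values of $n$, we estimate each entry with mean absolute error at most $3\tau$. Projecting onto the positive semidefinite cone gives $\hat\Gamma$ with $\mathbb E\|\hat\Gamma-\Gamma\|_F\le3M^2\tau$.

The map $U:\sum_ma_mp_m\mapsto\Gamma^{1/2}a$ is a linear isometry from the span of the $p_m$ into $\mathbb R^M$, so it preserves $\mathrm{Ent}$. Put $\hat\delta_a=\Pi(\hat\Gamma^{1/2}a)\in\mathbb R^M$. The operator-norm inequality $\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|\le\|\hat\Gamma-\Gamma\|^{1/2}$ gives

$$\max_a\|\hat\delta_a-U\delta_a\|\le r\sqrt M\,\|\hat\Gamma-\Gamma\|^{1/2}.$$

We also have

$$\log e_{\delta_a}(n)=\min\Big\{1,\frac{\epsilon}{\sqrt{a^\top\Gamma a}}\Big\}\sum_ma_m(p_m\cdot n)-\frac12\min\{a^\top\Gamma a,\epsilon^2\}.$$

Substitute $\hat\Gamma$ and $\ell_m(n)$ in this formula, exponentiate, and truncate at $\Lambda=e^{r^2}/\kappa$. Call the result $\hat e_a(n)$. The first factor in the formula is $\epsilon^{-2}$-Lipschitz in $a^\top\Gamma a$, the map $t\mapsto\min\{\Lambda,e^t\}$ is $\Lambda$-Lipschitz, and $\mathbb E|p_m\cdot n|\le1$. Hence a polynomial value of $1/\tau$ ensures that, for a fresh $n\sim\gamma$,

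$$\mathbb E\max_a\|\hat\delta_a-U\delta_a\|\le\kappa,\qquad \mathbb E\max_a\big|\hat e_a(n)-\min\{\Lambda,e_{\delta_a}(n)\}\big|\le\kappa .\tag{9}$$

By (5), truncation changes each $e_{\delta_a}$ by at most $\kappa$ in $L^1$.

*Step 3: choosing the weights.* We have $F(\delta_a)=\langle f,e_{\delta_a}\rangle$. Let $\hat F_a$ be the average, over $N$ fresh noises $n_j$, of $\hat e_a(n_j)$ times the bit returned at $n_j$. The same queries serve all $a$. By (9) and Hoeffding's maximal inequality, a polynomial $N$ gives

$$\mathbb E\max_a|\hat F_a-F(\delta_a)|\le2\kappa+\Lambda\sqrt{\log(2|\mathcal A|)/N}\le3\kappa .$$

Choose a probability vector $\nu$ on $\mathcal A$ that maximizes, to within $\kappa$,

$$\sum_a\nu_a\hat F_a-\eta\,\mathrm{Ent}\big(\text{law of }\hat\delta_a\text{ for }a\sim\nu\big).$$

This computation uses no queries, and its size does not depend on $d$. Let $\pi'$ be the law of $\delta_a$ for $a\sim\nu$. It is a random measure, and we write $\bar\pi=\mathbb E\pi'$. The bound on $\hat F_a$, together with (6), (8) and (9), gives $\mathbb EH_f(\pi')\ge\Psi(f)-O(r\kappa)$. Since $H_f$ is concave, $\bar\pi$ is $O(r\kappa)$-optimal.

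For (i), draw $a\sim\nu$. Estimate each $p_m=\mathbb E[f_m(n)n]$ by an average $\hat p_m$ over $dMr^2/\kappa^2$ fresh queries, and output $\Pi(\sum_ma_m\hat p_m)$. Its expected distance from $\delta_a$ is at most $\kappa$. By (6), its law $\pi$ is $O(r\kappa)$-optimal, and $\|w_\pi-w_{\bar\pi}\|_1\le\kappa$.

For (ii), the quantity $\sum_a\nu_a\hat e_a(n)$ estimates $w_{\pi'}(n)$ with mean absolute error at most $2\kappa$. Average it over $e^{r^2}/\kappa^2$ independent repetitions of the whole construction, at the same $n$. By (5), the average estimates $w_{\bar\pi}(n)$ within $3\kappa$ in mean, and hence $w_\pi(n)$ within $4\kappa$. Taking $c_1$ large completes the proof. ∎

Now, we build the ensemble. Each round attacks the current ensemble and adds an approximate Bayes classifier for the attacked data. This is the Frank–Wolfe method [21] with entropic smoothing [22], evaluated by local recursion in the spirit of [15, 16]. By (5), the number of rounds depends only on $r$ and $\alpha$.

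*Proof of Theorem 1.* Set

$$\eta=\frac{\alpha}{2r^2},\qquad K=\Big\lceil\frac{32r^2}{\alpha^2}\Big\rceil,\qquad\theta=\frac{\alpha}{12K}.$$

For a classifier $g$, write $f^g_{x,y}(n)=\mathcal L(g(x+n),y)$. One run of $g$ at $x+n$ gives a bit with this mean. Define

$$J(g)=\lambda\,\mathbb E\,\Psi(f^g_{X,Y})+(1-\lambda)R_0(g).$$

By (5), $\bar P(g)\le J(g)+\alpha/4$.

Let $g_0$ be a constant classifier. Given $g_i$, let $T_i(x,y)$ be the sampler of Lemma 2(i) for $f^{g_i}_{x,y}$, and let $w_{i,x,y}$ be the corresponding density. Put $Z=X+n$ and

$$W_i=\lambda w_{i,X,Y}(n)+1-\lambda,\qquad \psi_y(z)=\mathbb E\big[W_i\mathbf 1\{Y=y\}\mid Z=z\big].$$

Then $\mathbb EW_i=1$ and $\mathbb EW_i^2\le e^{r^2}$. For every classifier $g$,

$$P(T_i,g)=\mathbb E\big[W_i\,\mathcal L(g(Z),Y)\big]=1-\mathbb E\sum_y\psi_y(Z)g_y(Z).\tag{10}$$

A best response to $T_i$ therefore predicts a label maximizing $\psi_y(z)$.

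We approximate this response by a randomized classifier $b_i$. At $z$, it draws $N'=\lceil e^{r^2}/\theta^2\rceil$ pairs $(x_j,y_j)$ from the oracle and predicts a label maximizing

$$\hat\psi_y(z)=\frac1{N'}\sum_{j}\mathbf 1\{y_j=y\}\big(\lambda\hat w_{i,x_j,y_j}(z-x_j)+1-\lambda\big).$$

When $z$ has the law of $Z$, each $z-x_j$ is standard Gaussian and independent of $(x_j,y_j)$, so Lemma 2(ii) applies. With exact densities, the vector $\hat\psi-\psi$ would have mean squared Euclidean norm at most $e^{r^2}/N'$. Hence $\mathbb E\max_y|\hat\psi_y(Z)-\psi_y(Z)|\le2\theta$, whatever $k$ is. By (10),

$$P(T_i,b_i)\le P(T_i,g)+4\theta\qquad\text{for every }g.\tag{11}$$

Let $t_i=2/(i+2)$. The classifier $g_{i+1}$ runs $b_i$ with probability $t_i$ and $g_i$ otherwise. Throughout, $g_i$ and $b_i$ denote the actual output probabilities of these algorithms. The bits supplied to Lemma 2 are thus exactly unbiased at every depth of the recursion.

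The losses of $g_i$ and $g_{i+1}$ differ by at most $t_i$ everywhere. By Lemma 1,

$$J(g_{i+1})\le J(g_i)+t_i\big(P(T_i,b_i)-P(T_i,g_i)\big)+t_i^2/\eta+\theta .$$

Since $T_i$ is $\theta$-optimal and $\mathrm{Ent}\ge0$, we have $P(T_i,g_i)\ge J(g_i)-\theta$. Thus

$$J(g_{i+1})\le(1-t_i)J(g_i)+t_iP(T_i,b_i)+t_i^2/\eta+2\theta .$$

Multiply by $(i+1)(i+2)$ and sum over $0\le i<K$. With the weights $\omega_i=2(i+1)/(K(K+1))$, which sum to one, we obtain

$$J(g_K)\le A+\frac4{\eta K}+2\theta K,\qquad A:=\sum_{i<K}\omega_iP(T_i,b_i).$$

Let $g^*=g_K$, and let $T^*$ run $T_i$ with probability $\omega_i$. By (11) and the choice of parameters, every classifier $g$ satisfies

$$V\le\bar P(g^*)\le A+\frac{2\alpha}3\le P(T^*,g)+\alpha\le\bar P(g)+\alpha .\tag{12}$$

This proves the inequalities in (a) and (b).

For the cost, let $C_i$ bound the number of oracle calls in a run of $g_i$. Lemma 2 gives $C_0=0$ and $C_{i+1}\le q(1+C_i)$, where $\log q=O(r^2+\log(1/\alpha))$. Hence $g^*$ makes at most $(2q)^K$ calls and $T^*$ at most $d(2q)^{K+1}$. The only operations in $\mathbb R^d$ are drawing noises, forming linear combinations and projecting, which gives the arithmetic bound.

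For (c), inequality (12) shows that $|A-V|\le\alpha$. Draw $i\sim\omega$, a sample $(X,Y)$ and a noise $n$, and run $b_i$ at $X+n$. By (10), $W_i$ times the indicator of an error has mean $A$, and its second moment is at most $e^{r^2}$. Replacing $w$ by $\hat w$ changes it by at most $\theta$ in mean. The average of $\lceil e^{r^2}/\alpha^2\rceil$ copies therefore estimates $V$ within $3\alpha$ in mean. Running the construction with $\alpha/3$ proves (c). ∎

The oracle need not be exact. On inputs from the data distribution, every call made by $T^*$ is at a point with the law of $Z$. Suppose the oracle has total variation error $\zeta$ on average over $Z$. Coupling the calls shows that (a) loses at most $Cd\zeta$. The same coupling and the Cauchy–Schwarz inequality with (5) show that (b) loses at most $(e^{r^2}C\zeta)^{1/2}$.

We now return to transfer within a hypothesis space, the goal of [4]. Let $\mathcal H_\beta=\{g:R_0(g)\le\beta\}$ consist of all models with error at most $\beta$ on noisy inputs. The best rate that white-box attacks can guarantee throughout this space is $G(\beta)=\inf_{g\in\mathcal H_\beta}\bar R(g)$. A single transfer attack matches it.

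**Corollary.** *Let $\beta\ge\min_gR_0(g)+\alpha$. For some $\lambda\in[\alpha/2,1]$, the attack of Theorem 1 with accuracy $\alpha\lambda$ satisfies $R(T^*,g)\ge G(\beta)-\alpha$ for every $g\in\mathcal H_\beta$.*

*Proof.* On $[\min R_0,\infty)$, the function $G$ is convex, nonincreasing and $[0,1]$-valued. It therefore has a subgradient $-L$ at $\beta$ with $0\le L\le1/\alpha$. Thus $\bar R(g)+LR_0(g)\ge G(\beta)+L\beta$ for all $g$. With $\lambda=1/(1+L)$, Theorem 1(a) gives $R(T^*,g)+LR_0(g)\ge G(\beta)+L\beta-\alpha$. The claim follows from $R_0(g)\le\beta$. ∎

So far, the noise has been drawn after the perturbation. Theorem 1 also solves the usual game behind (1), in which nothing is added after the attack, provided the data themselves carry some noise. Let $X_s$ be $X$ plus independent $\mathcal N(0,sI)$ noise. Let $P_s$, $\bar P_s$ and $v(s)$ be the quantities in (3) and (4) for the data $(X_s,Y)$, with $n=0$ and a supremum over $\delta$. For $\lambda=1$, $v(s)$ is the adversarial Bayes risk over all randomized classifiers. The attacker now sees the noisy input, and the competing classifiers need not be smooth.

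**Theorem 2.** *Let $\sigma>0$, $r=\max\{1,2\epsilon/(\alpha\sigma)\}$ and $C=C(r,\alpha/2)$. Assume the oracle is available at all noise variances in $[\sigma^2,3\sigma^2]$. For each $s\in[\sigma^2,2\sigma^2]$, there are an attack $T^*$ making at most $Cd+k$ calls in expectation and a classifier $g^*$ making at most $C$ calls, with the following property. For every distribution of $(X,Y)$, and for all $s$ outside a set of length at most $\alpha\sigma^2$,*

$$\inf_gP_s(T^*,g)\ge v(s)-\alpha,\qquad\bar P_s(g^*)\le v(s)+\alpha .$$

*Proof.* Realize the $X_s$ along one Brownian motion started at $X$. Let $V(s)$ be the value (4) for the data $(X_s,Y)$ with noise variance $\Delta$. Then

$$v(s)\le V(s)\le v(s+\Delta).\tag{13}$$

The first inequality holds because adding noise and then applying $g$ is itself a classifier. The second follows from $\sup_\delta\mathbb E_n\le\mathbb E_n\sup_\delta$. Since $\Delta$ is arbitrary, $v$ is nondecreasing.

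Take $\Delta=\alpha^2\sigma^2/4$. As $0\le v\le1$,

$$\int_{\sigma^2}^{2\sigma^2}\big(v(s+\Delta)-v(s-\Delta)\big)\,ds\le2\Delta .$$

Hence $v(s+\Delta)-v(s-\Delta)\le\alpha/2$ outside a set of length at most $\alpha\sigma^2$. Fix such an $s$. One oracle call followed by a Brownian bridge samples $(X_s,Y)$ given $X_{s+\Delta}$, or $(X_{s-\Delta},Y)$ given $X_s$. So Theorem 1, with accuracy $\alpha/2$, applies at both levels $s$ and $s-\Delta$.

The defense adds noise of variance $\Delta$ and runs the classifier of Theorem 1 for level $s$. By (13), its risk $\bar P_s$ is at most $v(s+\Delta)+\alpha/2\le v(s)+\alpha$.

The attack, given $(X_s,Y)$, samples pairs at level $s-\Delta$ conditionally on $X_s$ until the label equals $Y$. This takes at most $k$ calls on average, and the accepted point $X'$ has the conditional law of $X_{s-\Delta}$. The attack computes $\delta$ from $(X',Y)$ by Theorem 1 and adds it to $X_s$. The difference $X_s-X'$ is Gaussian noise of variance $\Delta$, independent of $(X',Y,\delta)$. Thus the payoff against every classifier is at least $V(s-\Delta)-\alpha/2\ge v(s)-\alpha$. ∎

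Finally, we show that neither the factor $d$ nor an exponential dependence on the noise level can be removed from Theorem 1(a).

**Theorem 3.** *Let $k=2$, $\lambda=1$, $\alpha=1/20$ and $r=\epsilon/\sigma\ge1$. Suppose an attack satisfies the inequality of Theorem 1(a) for every distribution. Suppose it uses at most $q$ operations per input, each being an oracle call at noise level $\sigma$ or an evaluation of the source model at a point of its choice. Then, for an absolute constant $c_0>0$, we have $q\ge c_0d-1/c_0$. If $1/c_0\le r\le\sqrt{d/3}$, we also have $q\ge e^{c_0r^2}$.*

*Proof.* Again take $\sigma=1$. For the first bound, let $X\sim\mathcal N(0,r^2I)$, and let the label and the source model be $\mathrm{sign}(u\cdot x)$ for a uniformly random unit vector $u$. Projecting $X$ onto $u^\perp$ whenever $|u\cdot X|\le r$ shows that $V\ge\frac12\Pr(|u\cdot X|\le r)>0.34$.

Fix $X$ and the random choices of the attack and the denoiser, all of which are independent of $u$. The output $\delta$ is then determined by at most $q+1$ labels. A union bound and the spherical cap bound $\Pr(|u_1|>t)\le2e^{-dt^2/2}$ give

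$$\Pr(|u\cdot\delta|>r/50)\le2^{q+2}e^{-d/5000}.$$

The target $\mathrm{sign}(u\cdot z)$ errs on $X+n$ with probability $\arctan(1/r)/\pi\le1/4$. Also, $|u\cdot(X+n)|\le r/50$ has probability at most $0.02$. Hence $0.29\le0.27+2^{q+2}e^{-d/5000}$, which gives the first bound.

For the second bound, put $\rho^2=3r^2\le d$ and $\mu_0=\mathcal N(0,(\rho^2/d)I)$, and draw $u\sim\mu_0$. The pair $(X,Y)$ equals $(0,1)$, $(u,2)$ or $(u',1)$ with probability $1/3$ each, where $u'\sim\mu_0$ is fresh. The source model answers $2$ only at $u$. Below, $o(1)$ refers to $r\to\infty$.

The event $E=\{3r/2\le\|u\|\le2r\}$ has probability $1-o(1)$. On $E$, moving both $0$ and $u$ to $u/2$ shows that $V\ge1/3$.

An oracle call at $z$ returns $(u,2)$ with probability

$$\frac{e_u(z)}{1+e_u(z)+\int e_{u'}(z)\,d\mu_0(u')}.\tag{14}$$

Otherwise, the law of its answer does not depend on $u$. Put $m=\rho\|z\|/\sqrt d$. A Gaussian integral gives $\int e_{u'}(z)\,d\mu_0(u')\ge e^{m^2/4-\rho^2/2}$.

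If $z$ is independent of $u$, then $u\cdot z\le\rho m/16$ except with probability $e^{-\rho^2/512}$. When this holds together with $E$, we have $e_u(z)\le e^{\rho m/16-\rho^2/4}$. Comparing with the term $1$ if $m\le2\rho$, and with the integral if $m>2\rho$, bounds (14) by $e^{-\rho^2/8}$.

On an input with label $1$, couple the attack to a run in which the oracle never returns $(u,2)$ and the source model always answers $1$. That run is independent of $u$. The two runs agree except with probability $2qe^{-\rho^2/512}+o(1)$. In the independent run, $\mathbb E\|X+\delta\|^2\le8r^2$. By Chebyshev's inequality, $(X+\delta)\cdot u/\|u\|\le r/8$ except with probability $512/d=o(1)$.

On an input with label $2$, the same projection is at least $r/2$ on $E$, for every admissible $\delta$. The target that answers $2$ exactly when $z\cdot u/\|u\|>r/4$ therefore errs with probability at most $2qe^{-\rho^2/512}+o(1)$. This must be at least $1/3-1/20-o(1)$, which proves the second bound. ∎

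These results show that additive noise, together with a denoiser, makes the most transferable attack computable on every data distribution. When $\sigma$ is a fixed fraction of $\epsilon$ and $\alpha$ is a small constant, the optimal number of calls is of order $d$. When $\sigma=\epsilon\sqrt{3/d}$, exponentially many calls to the same oracle are needed. The constant $C$ is too large for direct use. We do not know whether its dependence on $1/\alpha$ can be made polynomial, or where the true exponent lies between $r^2$ and $r^4$.
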